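# Large-Array Bottleneck Rate of the Rayleigh Fading MIMO Diamond Channel with Local CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source with $M$ antennas sends a white Gaussian signal over i.i.d. Rayleigh fading to $K$ oblivious relays, whose links to the destination have capacities $C_k$. Each relay knows its own channel matrix, and the destination knows none of them. We show that the bottleneck rate equals $M$ times the rate of a scalar diamond channel without fading, up to an additive gap of $\kappa\sum_k(1+C_k/M)$. The constant $\kappa$ depends only on an upper bound on the signal-to-noise ratio (SNR) per receive antenna. If every relay has at least $\alpha M$ antennas with $\alpha>1$, it can instead be chosen to depend only on $\alpha$. In either case the gap stays bounded as the arrays grow, provided that $K$ is fixed and $C_k=O(M)$. For proportionally growing arrays and links at fixed SNR, this gives the exact limiting rate per antenna and shows that the cooperative informed receiver bound is loose by an amount linear in $M$. The rate is achieved by local minimum mean square error (MMSE) estimation and compression with binning. We also show that the order $C_k/M$ in the gap cannot be reduced.

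## I. Introduction

In a disaggregated base station, radio units observe the uplink and report to a central decoder through fronthaul links of finite capacity. The standard model is a primitive relay network with *oblivious* relays, which know the statistics of the transmitted signal but not the codebook [2], [3]. Its rate is described by a distributed information bottleneck (D-IB) problem. For Gaussian inputs and a fixed channel known to all nodes, this problem was solved in [2] for scalar channels and in [3] for vector channels.

Under fading, channel state information (CSI) is acquired at the relays and competes with the data for the fronthaul. This setting was studied for one relay in [4], [5] and for two single-antenna relays in [6]. Song, Xu, Wong, Caire and Shamai [1] treated two multiple-input multiple-output (MIMO) relays. They gave a cooperative informed receiver upper bound and two lower bounds, based on quantized channel inversion (QCI) and on MMSE estimation. The later work [7] examines the informed receiver bound without cooperation and adds a two-user model. Every converse in these papers hands the CSI to the destination. The bounds are known to meet in some limits with a fixed number of source antennas [5], and elsewhere they have been compared numerically.

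We ask how much any oblivious processing can gain over forwarding a local estimate. Let $P$ be the SNR per receive antenna and $N_k$ the number of antennas at relay $k$. For the Gaussian input and fast fading model of [1], we prove the following.

- If $P$ is bounded, or if $N_k\ge\alpha M$ for all $k$ with a fixed $\alpha>1$, then MMSE estimation with binning is optimal to within $O(\sum_k(1+C_k/M))$ nats per vector channel use (Theorem 1). The first case includes relays with fewer antennas than the source.
- If the arrays and the link capacities grow proportionally, with $K$ and $P$ fixed, then the rate per antenna has an explicit limit (Corollary 1). For nonzero links, the upper bound of [1] stays strictly above this limit (Proposition 1).
- For such arrays and equal link capacities $C$, our rate formula is accurate to $o(M)$ if and only if $C=o(M^2)$ (Theorem 2).

The main contribution is a converse that charges the relays for the CSI they convey. Its outer structure follows the Fisher information converses for the Gaussian CEO problem [8], [9] and for oblivious relaying [3]. Barnes and Özgür [10] bounded Fisher information by mutual information for sub-Gaussian scores. We need a bound with the exact leading term, and it must use the fact that a relay does not know the input. We obtain it from an entropy inequality on the unitary group. That inequality is the complex analogue of a result of Barthe, Cordero-Erausquin, Ledoux and Maurey [11], which builds on Carlen, Lieb and Loss [12].

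## II. Problem Formulation

Relay $k\in\mathcal K=\{1,\dots,K\}$ observes $W_k=(y_k,H_k)$, where

$$y_k=H_kx+n_k. \tag{1}$$

Here $x\sim\mathcal{CN}(0,I_M)$, $n_k\sim\mathcal{CN}(0,\sigma^2I_{N_k})$ with $\sigma^2>0$, and $H_k\in\mathbb C^{N_k\times M}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. All of these are independent, and $P=M/\sigma^2$. Logarithms are natural.

Each relay draws a representation $z_k$ from a kernel $p(z_k|W_k)$, independently of the other relays. The bottleneck rate is

$$R^\star=\sup_{\{p(z_k|W_k)\}} I(x;z_{\mathcal K})\quad\text{s.t.}\quad I(W_{\mathcal T};z_{\mathcal T}\mid z_{\bar{\mathcal T}})\le\sum_{k\in\mathcal T}C_k\quad\forall\,\mathcal T\subseteq\mathcal K, \tag{2}$$

where $\bar{\mathcal T}=\mathcal K\setminus\mathcal T$. For $K=2$ this is the problem posed in [1].

Given $W_k$, the input has law $\mathcal{CN}(\mu_k,\Sigma_k)$, with

$$\Sigma_k=(I+H_k^HH_k/\sigma^2)^{-1},\qquad \mu_k=\Sigma_kH_k^Hy_k/\sigma^2 .$$

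The mean square error per antenna and the effective SNR of relay $k$ are

$$\varepsilon_k=\tfrac1M\mathbb E\operatorname{tr}\Sigma_k\in(0,1),\qquad \rho_k=1/\varepsilon_k-1. \tag{3}$$

The scalar diamond channel with SNRs $\rho_k$ and link capacities $c_k$ has the rate [2, Theorem 5]

$$R_0(\rho_{\mathcal K},c_{\mathcal K})=\max_{r_k\ge0}\ \min_{\mathcal T\subseteq\mathcal K}\Big\{\log\Big[1+\sum_{k\in\bar{\mathcal T}}\rho_k(1-e^{-r_k})\Big]+\sum_{k\in\mathcal T}(c_k-r_k)\Big\}. \tag{4}$$

We put $R^{\rm lb}=M\,R_0(\rho_{\mathcal K},C_{\mathcal K}/M)$.

**Theorem 1.** *For all parameters, $R^\star\ge R^{\rm lb}$. For every $L>0$ there is a constant $\kappa$, depending only on $L$, such that if*

$$M\le L\big(\sigma^2+(N_k-M)^+\big)\qquad\forall\,k\in\mathcal K, \tag{5}$$

*then for all link capacities*

$$R^\star\le R^{\rm lb}+\kappa\sum_{k\in\mathcal K}\Big(1+\frac{C_k}{M}\Big). \tag{6}$$

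Condition (5) holds for all antenna numbers when $L\ge P$. It holds at every SNR, with $L=1/(\alpha-1)$, when all $N_k\ge\alpha M$ and $\alpha>1$. The right side of (6) is concave in $C_{\mathcal K}$, so it also bounds time sharing among relay strategies.

By the *proportional regime* we mean that $M\to\infty$ with $K$ and $P$ fixed and $N_k/M\to\alpha_k\in(0,\infty)$. In this regime the spectrum of $H_k^HH_k/\sigma^2$ converges to a scaled Marchenko–Pastur law, which is not a point mass. Also, $\rho_k$ converges to the positive root $\rho_k^\infty$ of

$$\rho\,(1+\rho+P)=\alpha_kP\,(1+\rho), \tag{7}$$

see [13], [14]. Since $R_0$ is continuous, Theorem 1 gives the following limit.

**Corollary 1.** *In the proportional regime, if $C_k/M\to c_k<\infty$ for all $k$, then $R^\star=R^{\rm lb}+O(1)$ and $R^\star/M\to R_0(\rho^\infty_{\mathcal K},c_{\mathcal K})$.*

Section III proves (6), and Section IV proves the lower bound.

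## III. Uninformed Receiver Upper Bound

### A. Reduction to one relay

Fix the relay kernels and define

$$s_k=H_k^H(y_k-H_kx)/\sigma^2,\qquad F_k=\mathbb E\big\|\mathbb E[s_k\mid x,z_k]\big\|^2,\qquad J_k=I(W_k;z_k\mid x).$$

The vector $s_k$ is the score of $W_k$, that is, the derivative of $\log p(W_k|x)$ with respect to $\bar x$. Thus $F_k$ is the average Fisher information that $z_k$ carries about $x$. The first lemma is a form of Efroimovich's inequality [15].

**Lemma 1.** *For every $\mathcal S\subseteq\mathcal K$, $\ I(x;z_{\mathcal S})\le M\log\big(1+\sum_{k\in\mathcal S}F_k/M\big)$.*

*Proof.* The Gaussian density $p(x|W_{\mathcal S})$ has the square integrable score $-x+\sum_{\mathcal S}s_k$. The density $p(x|z_{\mathcal S})$ is a mixture of these densities. By Fubini's theorem it is weakly differentiable, and its score is the conditional mean of that score given $(x,z_{\mathcal S})$.

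The pairs $(W_k,z_k)$ are independent given $x$, so this conditional mean is $-x+\sum_{\mathcal S}\mathbb E[s_k|x,z_k]$. Its terms are orthogonal because $\mathbb E[s_k|x]=0$. Its mean squared norm is therefore $M+\sum_{\mathcal S}F_k$.

The isoperimetric inequality for entropy [16] states that a density on $\mathbb C^M$ whose score has mean squared norm $\mathcal I$ has entropy at least $M\log(\pi eM/\mathcal I)$. Apply it for each value of $z_{\mathcal S}$, use Jensen's inequality, and subtract from $h(x)=M\log\pi e$. ∎

The next lemma is the core of the converse.

**Lemma 2.** *There is a constant $\kappa$, depending only on $L$, such that under (5) every kernel satisfies*

$$F_k\le M\rho_k\big(1-e^{-J_k/M}\big)+\kappa(1+\rho_k)\Big(1+\frac{J_k}{M}\Big). \tag{8}$$

We prove it in the next subsection, and first deduce the upper bound.

*Proof of (6).* By conditional independence, the left side of the constraint in (2) equals $I(x;z_{\mathcal K})-I(x;z_{\bar{\mathcal T}})+\sum_{\mathcal T}J_k$. Feasible kernels therefore satisfy $J_k\le C_k$ and

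$$I(x;z_{\mathcal K})\le I(x;z_{\bar{\mathcal T}})+\sum_{k\in\mathcal T}(C_k-J_k). \tag{9}$$

Put $t_k=\kappa(1+C_k/M)/M$ and $r_k=J_k/M+t_k$. Since $(1+t)e^{-t}\le1$, Lemma 2 gives

$$F_k/M\le t_k+(1+t_k)\rho_k(1-e^{-r_k}).$$

Hence

$$1+\sum_{\bar{\mathcal T}}F_k/M\le\Big(1+\sum_{\bar{\mathcal T}}t_k\Big)\Big(1+\sum_{\bar{\mathcal T}}\rho_k(1-e^{-r_k})\Big).$$

Lemma 1 and (9) now yield, for every $\mathcal T$,

$$\frac{I(x;z_{\mathcal K})}{M}\le\log\Big[1+\sum_{\bar{\mathcal T}}\rho_k(1-e^{-r_k})\Big]+\sum_{\mathcal T}\Big(\frac{C_k}{M}-r_k\Big)+\sum_{\mathcal K}t_k .$$

Minimizing over $\mathcal T$ and comparing with (4) proves (6). ∎

### B. Fisher information of one relay

We drop the index $k$. The plan is to split the score into a part in the plane spanned by $x$ and $\mu$, and a remainder. The first part behaves as in a channel without fading. The remainder lies in a direction that the relay cannot predict, so it is expensive to describe.

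We use two geometric lemmas, proved in Appendices A and B. The orthogonal projection onto a subspace $E$ is written $P_E$.

**Lemma 3.** *If a random unit vector $v\in\mathbb C^n$ has relative entropy $D$ with respect to the uniform law, then $\|\mathbb Ev\|^2\le1-e^{-D/(n-1/2)}$.*

**Lemma 4.** *Let $V$ be Haar distributed on $U(n)$, and let $I(V;z)<\infty$. If a finite measure $\nu$ on the subspaces of $\mathbb C^n$ satisfies $\int P_E\,d\nu\preceq\eta I$, then*

$$\int I(V|_E;z)\,d\nu(E)\le2\eta\,I(V;z),$$

*where $V|_E$ is the restriction of $V$ to $E$.*

To apply them, let $(\tilde H,\tilde x,n)$ have the law in (1), and let $U$ be an independent Haar unitary matrix. Set

$$H=\tilde HU^H,\qquad x=U\tilde x,\qquad y=\tilde H\tilde x+n,$$

and draw $z$ from $p(z|y,H)$. Then $(x,y,H,z)$ has its original law.

Write $\theta=(\tilde H,y)$ and $\omega=(\theta,\tilde x)$. Given $\omega$, the matrix $U$ is Haar distributed, and **the conditional law of $(U,z)$ depends on $\omega$ only through $\theta$**. This is where the relay's ignorance of the input enters.

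Let $\tilde\mu$ and $\tilde s$ be the estimate and the score computed from $\omega$, so that $\mu=U\tilde\mu$ and $s=U\tilde s$. For $M\ge4$, define

$$E_0=\operatorname{span}(\tilde\mu),\qquad E_1=\operatorname{span}(\tilde\mu,\tilde x),\qquad E_2=\operatorname{span}(\tilde\mu,\tilde x,\tilde s),$$

and put $P_j=P_{E_j}-P_{E_0}$ for $j=1,2$. Almost surely $\dim E_1=2$. Let $\tilde v$ be the normalized component of $\tilde\mu$ orthogonal to $\tilde x$. Decompose

$$\tilde s=\tilde s_0+\tilde s_1+\tilde s_2,\qquad \tilde s_0\in\mathbb C\tilde x,\quad \tilde s_1\in\mathbb C\tilde v,\quad \tilde s_2\perp E_1 .$$

Put $A_j=\|\tilde s_j\|^2$, $s_j=U\tilde s_j$ and $v=U\tilde v$. The following estimates do not involve the kernel. They are proved in Appendix C.

**Lemma 5.** *There are constants $M_0\ge4$ and $\beta_0$, depending only on $L$, such that under (5) and for $M\ge M_0$ there is an event $\mathcal G$, determined by $\tilde H$, with these properties.*

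*(a) On $\mathcal G$, $\ \mathbb E[P_1|\theta]\preceq\frac14I$ and $\mathbb E[A_2P_2|\theta]\preceq(\beta_0/\varepsilon)I$.*

*(b) Each of $\ \mathbb E[\|s\|^2\mathbf 1_{\mathcal G^c}]$, $\ \mathbb EA_0$, $\ \mathbb EA_1-M\rho\ $ and $\ \operatorname{Var}\sqrt{A_1}\ $ is at most $\beta_0/\varepsilon$.*

*Proof of Lemma 2.* Recall that $1+\rho=1/\varepsilon$. We have $\varepsilon\le1$. For $N>M$ we also have $\varepsilon\le\sigma^2/(N-M)$, because $\mathbb E(H^HH)^{-1}=I/(N-M)$. With (5), these bounds give

$$\tfrac1M\mathbb E\|s\|^2=N/\sigma^2\le2(L+1)/\varepsilon. \tag{10}$$

Since $F\le\mathbb E\|s\|^2$, this proves (8) for $M<M_0$. From now on let $M\ge M_0$ and $J<\infty$, and put $m=M-3$.

*Step 1: dividing the rate.* Let $I_\omega$ and $\mathbb E_\omega$ refer to the conditional law given the value of $\omega$. Define

$$a=I_\omega(v;z|x),\qquad d=I_\omega(U;z|x,v),\qquad b=I_\omega(s_2;z|x,v),\qquad \delta=I_\omega(U;z|\mu).$$

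The chain rule gives

$$\mathbb Ea+\mathbb Ed=I(U;z|x,\omega)\le I(U,\omega;z|x)=J. \tag{11}$$

The quantity $\delta$ depends only on $\theta$. It is almost surely finite, since $\mathbb E\delta\le I(W;z)=J+I(x;z)<\infty$.

Given $\omega$, the pair $(x,v)$ is equivalent to $U|_{E_1}$, and $(x,v,s_2)$ is equivalent to $U|_{E_2}$. Both determine $\mu$. Therefore

$$\delta-d=I_\omega(U|_{E_1};z|\mu),\qquad b\le I_\omega(U|_{E_2};z|\mu).$$

Given $\theta$ and $\mu$, the matrix $U$ is a fixed unitary matrix times a Haar element of the unitary group of $E_0^\perp$. Apply Lemma 4 in that group twice. First take for $\nu$ the law of $E_1\cap E_0^\perp$ given $\theta$. Then take the law of $E_2\cap E_0^\perp$ given $\theta$, weighted by $A_2$. After averaging over $\mu$, Lemma 5(a) gives, on $\mathcal G$,

$$\delta-\mathbb E[d|\theta]\le\delta/2,\qquad \mathbb E[A_2b|\theta]\le2\beta_0\delta/\varepsilon .$$

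With $\beta=4\beta_0/\varepsilon$, it follows that

$$\mathbb E[A_2\,b\,\mathbf 1_{\mathcal G}]\le\beta\,\mathbb Ed. \tag{12}$$

*Step 2: fixed $\omega$.* Put

$$p=\mathbb E_\omega[s_1|x,z],\qquad q=\mathbb E_\omega[s_2|x,v,z],\qquad Y=\mathbb E_\omega\|s_1-p\|^2,\qquad B=\mathbf 1_{\mathcal G}\,\mathbb E_\omega\|q\|^2 .$$

Given $(\omega,x)$, the vector $v$ is uniform on the unit sphere of $x^\perp$, and $s_1$ is a known multiple of $v$. Given $(\omega,x,v)$, the vector $s_2$ is uniform on the sphere of radius $\sqrt{A_2}$ in $\{x,v\}^\perp$. These spaces have dimensions $M-1$ and $M-2$. Lemma 3 and Jensen's inequality give

$$Y\ge A_1e^{-a/m},\qquad B\le\mathbf 1_{\mathcal G}\,A_2b/m. \tag{13}$$

Next, $\mathbb E_\omega[s|x,z]=s_0+p+\mathbb E_\omega[q|x,z]$, and the first term is orthogonal to the other two. We have $\mathbb E_\omega\|p\|^2=A_1-Y$. Since $q\perp s_1$, the cross term on $\mathcal G$ satisfies

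$$|\mathbb E_\omega\, p^Hq|=|\mathbb E_\omega(p-s_1)^Hq|\le\sqrt{YB}.$$

Off $\mathcal G$ we use the trivial bound $\|s\|^2$, which is a function of $\omega$. In both cases

$$\mathbb E_\omega\big\|\mathbb E_\omega[s|x,z]\big\|^2\le A_0+A_1-Y+2\sqrt{YB}+B+\|s\|^2\mathbf 1_{\mathcal G^c}. \tag{14}$$

*Step 3: averaging.* By Jensen's inequality, $F$ is at most the mean of the left side of (14). Put $t=\mathbb Ed/m$. By (12) and (13), $\mathbb EB\le\beta t$. For $t>0$, the Cauchy–Schwarz and AM–GM inequalities give

$$2\,\mathbb E\sqrt{YB}\le(1-e^{-t})\mathbb EY+\frac{\beta t}{1-e^{-t}}\le(1-e^{-t})\mathbb EY+\beta(1+t).$$

The final bound also holds for $t=0$, since then $B=0$. Using Lemma 5(b), we obtain

$$F\le\mathbb EA_1-e^{-t}\,\mathbb EY+\beta(1+2t)+2\beta_0/\varepsilon. \tag{15}$$

It remains to bound $\mathbb EY$ from below. Let $X=\sqrt{A_1}$, $Z=e^{-a/(2m)}\in[0,1]$ and $\zeta=\mathbb EZ$. Use $X^2Z^2\ge2XZw-w^2$ with $w=\zeta(2\mathbb EX-X)$. Here $\mathbb Ew^2=\zeta^2\mathbb EX^2$ and $Xw=\zeta[(\mathbb EX)^2-(X-\mathbb EX)^2]$. Hence

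$$\mathbb EY\ge\mathbb E[X^2Z^2]\ge\zeta^2\,\mathbb EA_1-4\operatorname{Var}X\ge e^{-\mathbb Ea/m}\,\mathbb EA_1-4\beta_0/\varepsilon .$$

Substitute this in (15), and use (11) and Lemma 5(b):

$$F\le M\rho\,(1-e^{-J/m})+\beta(1+2J/m)+7\beta_0/\varepsilon .$$

Concavity gives $1-e^{-J/m}\le(M/m)(1-e^{-J/M})$. Since $m\ge M/4$, replacing $m$ by $M$ in the first term costs at most $12\rho$. This proves (8). ∎

### C. Comparison with the informed receiver bound

The upper bound $R^{\rm ub}$ of [1] merges the relays into one relay with link capacity $\sum_kC_k$ and reveals all channel matrices to the destination. Let $\xi$ be a uniformly chosen eigenvalue of $(I+\sum_kH_k^HH_k/\sigma^2)^{-1}$. Put $c=\sum_kC_k/M$ and $\rho_\Sigma=\sum_k\rho_k$.

**Proposition 1.** *For all parameters,*

$$R^{\rm ub}\ge R^{\rm lb}+\tfrac M2(1-e^{-c})^2\operatorname{Var}\xi .$$

*In the setting of Corollary 1 with $\sum_kc_k>0$, it follows that $\liminf(R^{\rm ub}-R^\star)/M>0$.*

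*Proof.* Let $\varphi(t)=-\log(e^{-c}+(1-e^{-c})t)$. On $[0,1]$ this function is nonincreasing, and $\varphi''\ge(1-e^{-c})^2$. Gaussian quantization at rate $c$ on a scalar channel of SNR $\gamma$ delivers the rate $\varphi(1/(1+\gamma))$. Spending $c$ on each eigenmode therefore gives $R^{\rm ub}\ge M\,\mathbb E\varphi(\xi)$.

In (4), the cuts $\mathcal T=\mathcal K$ and $\mathcal T=\emptyset$ give $\sum_k r_k\le c-R_0$ and $e^{R_0}\le1+\rho_\Sigma(1-e^{R_0-c})$. Thus $R_0\le\varphi(1/(1+\rho_\Sigma))$.

Finally, $\mathbb E\xi$ is the MMSE per antenna given $W_{\mathcal K}$. Linear combining of the vectors in (16) below shows that $\mathbb E\xi\le1/(1+\rho_\Sigma)$. Strong convexity of $\varphi$ gives the inequality. In the proportional regime, $\operatorname{Var}\xi$ has a positive limit by the Marchenko–Pastur theorem. ∎

## IV. Achievable Schemes

The first scheme sends no CSI and attains $R^{\rm lb}$. The second occasionally sends a channel matrix, and shows that the term $C_k/M$ in (6) is needed.

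### A. MMSE estimation with binning

We use the estimate and the Gaussian test channel of [1], [5], but choose the quantization noise under the joint constraints in (2).

Unitary invariance gives $\mathbb E\Sigma_k=\varepsilon_kI$. Hence $\mathbb E[\mu_k|x]=(1-\varepsilon_k)x$ and $\mathbb E\mu_k\mu_k^H=(1-\varepsilon_k)I$. The unbiased estimate therefore satisfies

$$\hat x_k=\frac{\mu_k}{1-\varepsilon_k}=x+w_k,\qquad \mathbb E[w_k|x]=0,\qquad \mathbb Ew_kw_k^H=I/\rho_k. \tag{16}$$

The errors $w_k$ are independent given $x$, so they are uncorrelated with each other and with $x$.

*Proof that $R^\star\ge R^{\rm lb}$.* Let $r$ maximize (4) with $c_k=C_k/M$. Put

$$\gamma_k=\rho_k(1-e^{-r_k}),\qquad f(\mathcal S)=\log\Big(1+\sum_{\mathcal S}\gamma_k\Big),\qquad g(\mathcal T)=f(\bar{\mathcal T})+\sum_{\mathcal T}(c_k-r_k).$$

We first show that $\emptyset$ minimizes $g$. This is an instance of the known agreement between joint and separate decoding, cf. [3, Theorem 4]. Since $g$ is submodular, its minimizers are closed under intersection. Let $\mathcal T_0$ be the least minimizer, and suppose that $k\in\mathcal T_0$.

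- If $r_k=0$, then $g(\mathcal T_0\setminus\{k\})\le g(\mathcal T_0)$, contrary to the choice of $\mathcal T_0$.
- If $r_k>0$, a small decrease of $r_k$ raises $g$ at every minimizer, and so raises $\min g$. This contradicts the choice of $r$.

Thus $\mathcal T_0=\emptyset$, which means that

$$f(\mathcal K)=R_0,\qquad f(\mathcal K)-f(\bar{\mathcal T})+\sum_{\mathcal T}r_k\le\sum_{\mathcal T}c_k\quad\forall\,\mathcal T. \tag{17}$$

Relays with $r_k=0$ send a constant and can be omitted. Every other relay uses $z_k=\hat x_k+q_k$, with independent $q_k\sim\mathcal{CN}(0,D_kI)$ and $D_k=1/(\rho_k(e^{r_k}-1))$. Then $z_k-x$ has covariance $I/\gamma_k$.

For a given joint covariance, the Gaussian law maximizes conditional entropy. Applied to $h(x|z_{\mathcal K})$, this gives

$$I(x;z_{\mathcal K})\ge Mf(\mathcal K). \tag{18}$$

The covariance of $z_{\mathcal S}$ has determinant $(e^{f(\mathcal S)}/\prod_{\mathcal S}\gamma_k)^M$, and $\gamma_kD_k=e^{-r_k}$. The same principle therefore gives

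$$I(W_{\mathcal T};z_{\mathcal T}|z_{\bar{\mathcal T}})=h(z_{\mathcal T}|z_{\bar{\mathcal T}})-h(q_{\mathcal T})\le M\Big[f(\mathcal K)-f(\bar{\mathcal T})+\sum_{\mathcal T}r_k\Big].$$

By (17) and (18), the scheme is feasible and achieves $R^{\rm lb}$. This completes the proof of Theorem 1. ∎

### B. Occasional forwarding of CSI

**Theorem 2.** *Consider the proportional regime with $C_k=C$ for all $k$. There are $\kappa_1,\kappa_2>0$, depending only on $K$, $P$ and the $\alpha_k$, such that for all large $M$ and all $4M\log M\le C\le M^2$,*

$$\kappa_1\,C/M\le R^\star-R^{\rm lb}\le\kappa_2\,C/M .$$

*For an arbitrary sequence $C=C(M)$, we have $R^\star-R^{\rm lb}=o(M)$ if and only if $C=o(M^2)$.*

*Proof.* The upper bounds follow from Theorem 1. We have $R^{\rm lb}\le M\log(1+\rho_\Sigma)$, and $R^\star$ is nondecreasing in $C$. It is therefore enough to prove, in the stated range of $C$, that

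$$R^\star\ge M\log(1+\rho_\Sigma)+\kappa_1C/M. \tag{19}$$

The chain rule gives $I(W_{\mathcal T};z_{\mathcal T}|z_{\bar{\mathcal T}})\le\sum_{\mathcal T}I(W_k;z_k)$. A scheme is thus feasible whenever $I(W_k;z_k)\le C$ for each $k$.

In the *ordinary mode*, a relay sends $\hat x_k+q_k$ with $D_k=1/M$. This costs at most $2M\log M$ for large $M$, and $\gamma_k=(1/\rho_k+1/M)^{-1}\ge\rho_k-\rho_k^2/M$. If all relays use this mode, (18) gives a rate of at least $M\log(1+\rho_\Sigma)-O(1)$.

In the *CSI mode*, which follows the non-decoding scheme of [5], relay 1 sends $\hat H=(H_1+Z)/(1+\eta)$ and $y_1+n'$. The entries of $Z$ and $n'$ are independent complex Gaussians with variances $\eta$ and $\eta M$. The cost is at most

$$N_1M\log\Big(1+\frac1\eta\Big)+N_1\log\Big(1+\frac{M+\sigma^2}{\eta M}\Big)\le b_\eta M^2$$

for a constant $b_\eta\ge1$.

The error $y_1+n'-\hat Hx$ has mean zero given $(x,\hat H)$. Given $\hat H$, its covariance is at most $(\sigma^2+2\eta M)I$, and it is uncorrelated with the errors of the other relays, which stay in the ordinary mode. Linear estimation given $\hat H$ shows that the rate is at least

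$$\mathbb E\log\det\Big[\Big(1+\sum_{k\ge2}\gamma_k\Big)I+\frac{\hat H^H\hat H}{\sigma^2+2\eta M}\Big].$$

Divide by $M$, let $M\to\infty$, and then let $\eta\to0$. The limit is $\mathbb E\log(1+\lambda+\rho')$, where $\rho'=\sum_{k\ge2}\rho_k^\infty$ and $\lambda$ has the limiting spectral law of $H_1^HH_1/\sigma^2$.

The function $t\mapsto\log(1/t+\rho')$ is strictly convex. The variable $1/(1+\lambda)$ is nonconstant and has mean $1/(1+\rho_1^\infty)$. So the limit strictly exceeds $\log(1+\sum_k\rho_k^\infty)$. We can therefore fix $\eta,g_0>0$ such that the CSI mode gives at least $M\log(1+\rho_\Sigma)+g_0M$ for large $M$.

Let relay 1 choose the CSI mode with probability $C/(2b_\eta M^2)$, using an independent coin that is included in $z_1$. Its cost is at most $C/2+2M\log M\le C$. The rate is at least

$$M\log(1+\rho_\Sigma)+\frac{g_0C}{2b_\eta M}-O(1).$$

Since $C/M\ge4\log M$, this proves (19). ∎

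## V. Numerical Results

We evaluate the limit in Corollary 1 for two identical relays. By concavity and symmetry, (4) is maximized with $r_1=r_2$. The value of a cut with one relay is then at least the average of the values of the cuts $\emptyset$ and $\mathcal K$. Equating those two gives

$$R_0=\log\Big[1+2\rho\Big(1-e^{-2c}\big(\sqrt{\rho^2+(1+2\rho)e^{2c}}-\rho\big)\Big)\Big],$$

where $c$ now denotes the capacity of each link per source antenna.

Take $N_1=N_2=M$ and $P=30$, about 14.8 dB. Then (7) gives $\rho=5$. In bits per source antenna, the limits are as follows.

| $C/M$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $\lim R^\star/M$ | 1.45 | 2.40 | 3.19 | 3.44 |

When $c\to\infty$ after $M\to\infty$, the bottleneck rate saturates at $\log_211\approx3.46$ bits per antenna. The informed receiver bound tends instead to the coherent capacity, which is about $5.51$ bits per antenna by the large-system formula in [14]. By Theorem 1, recovering any fixed fraction of this difference requires links of order $M^2$.

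## VI. Conclusions

For Gaussian inputs and i.i.d. Rayleigh fading, and under condition (5), the D-IB problem of [1] reduces to a scalar problem without fading, up to $O(\sum_k(1+C_k/M))$ nats. With a fixed number of relays and links that grow linearly in $M$, no oblivious processing improves on local MMSE estimation with binning by more than a constant.

The constant $\kappa$ from our proof is large and has not been optimized. The theorem therefore does not decide between QCI and MMSE processing in small systems, such as the three-antenna example of [1]. We have also not obtained a gap that is uniform in the SNR when some $N_k\le M$. That case, block fading, and non-Gaussian inputs are left for further study.

## Appendix A. Proof of Lemma 3

Identify $\mathbb C^n$ with $\mathbb R^{2n}$. For $\|a\|<1$, the function

$$h_a(v)=\Big(\frac{1-\|a\|^2}{\|v-a\|^2}\Big)^{2n-1}$$

is the Jacobian of a Möbius transformation of the unit sphere. It therefore has mean one under the uniform law, and so $D\ge\mathbb E\log h_a(v)$.

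We may assume that $\tau=\|\mathbb Ev\|$ lies in $(0,1)$. Choose $a$ in the direction of $\mathbb Ev$, with norm $t<1$ satisfying $\tau=2t/(1+t^2)$. Jensen's inequality gives

$$D\ge(2n-1)\log\frac{1-t^2}{1+t^2-2t\tau}=-\big(n-\tfrac12\big)\log(1-\tau^2).\qquad∎$$

## Appendix B. Proof of Lemma 4

We adapt the heat flow argument of [11], [12]. The corresponding statement for $SO(n)$ is [11, Proposition 9].

Let $f$ be the density of $V$ given $z$ with respect to Haar measure, and write $\operatorname{Ent}f=\int f\log f$. Let $G_E$ be the subgroup that fixes $E$ pointwise, and put $f_E(V)=\int_{G_E}f(VV')\,dV'$. Then $I(V;z)=\mathbb E\operatorname{Ent}f$ and $I(V|_E;z)=\mathbb E\operatorname{Ent}f_E$.

Give the skew-Hermitian matrices the inner product $\operatorname{Re}\operatorname{tr}A^HB$. For smooth positive $f$, define $\nabla f$ by $\frac{d}{dt}f(Ve^{tA})|_{t=0}=\langle\nabla f(V),A\rangle$, and put $\mathcal I(f)=\int\|\nabla f\|_F^2/f$.

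The projection onto the orthogonal complement of the Lie algebra of $G_E$ is $\Pi_EA=P_EA+(I-P_E)AP_E$. Its two terms are orthogonal, so $\|\Pi_EA\|_F^2\le2\|P_EA\|_F^2$. Consequently

$$\int\|\Pi_EA\|_F^2\,d\nu\le2\eta\|A\|_F^2. \tag{20}$$

The function $f_E$ is right invariant under $G_E$, and $\Pi_E$ commutes with conjugation by $G_E$. Hence

$$\nabla f_E(V)=\int_{G_E}V'\,[\Pi_E\nabla f(VV')]\,V'^H\,dV'.$$

The Cauchy–Schwarz inequality gives $\mathcal I(f_E)\le\int\|\Pi_E\nabla f\|_F^2/f$. By (20), $\int\mathcal I(f_E)\,d\nu\le2\eta\,\mathcal I(f)$.

Now let $f$ be any density of finite entropy, and let $f^t$ be its evolution under the heat semigroup of $U(n)$. For $t>0$ it is smooth and positive, and $\operatorname{Ent}f=\int_0^\infty\mathcal I(f^t)\,dt$. The semigroup commutes with right translations, so $(f_E)^t=(f^t)_E$. Integrating over $t$ gives $\int\operatorname{Ent}f_E\,d\nu\le2\eta\operatorname{Ent}f$. Averaging over $z$ completes the proof. ∎

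## Appendix C. Proof of Lemma 5

Only functions of $\omega$ occur here, so we omit the tildes. The symbol $\lesssim$ hides factors that depend only on $L$. Put

$$e=x-\mu=\Sigma^{1/2}g,\qquad u=\Sigma^{-1}e,\qquad Q=I-P_{E_0}.$$

Given $\theta$, we have $g\sim\mathcal{CN}(0,I)$. Also $s=x-u$, and $P_1$ is the projection onto $\mathbb C\,Qe$. Define

$$\Lambda=\max\{\|\Sigma\|/\varepsilon,\ \varepsilon\|\Sigma^{-1}\|\}\ge1 .$$

### 1) The spectrum

We show that there is $\Lambda_0=\Lambda_0(L)$ such that, for $M$ large in terms of $L$,

$$\mathbb E\big[\Lambda^2\mathbf 1\{\Lambda>\Lambda_0\}\big]\le1/M. \tag{21}$$

Let $D=\sigma^2+(N-M)^+$, so that $M\le LD$ and $N\le(L+1)D$. Put $G=\sigma^2I+H^HH$ and $X=\max\{\|G\|/D,\ D\|G^{-1}\|\}$.

The unit sphere of $\mathbb C^M$ has a $\frac14$-net with at most $81^M$ points. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. For a unit vector $\phi$, the variable $\|H\phi\|^2$ has the Gamma$(N)$ law. Chernoff's bound gives, for $t>1$,

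$$\Pr\{\|G\|>tD\}\le81^M2^Ne^{-(t-1)D/4}\le\big(81^{2L+1}e^{-(t-1)/4}\big)^D .$$

If $\sigma^2\ge D/2$, then $D\|G^{-1}\|\le2$. Otherwise $\ell=N-M+1>D/2$, and $1/(\phi^H(H^HH)^{-1}\phi)$ has the Gamma$(\ell)$ law. Such a variable is below $w$ with probability at most $w^\ell/\ell!\le(3w/\ell)^\ell$. Taking $w=2D/t$ gives

$$\Pr\{D\|G^{-1}\|>t\}\le81^M(12/t)^\ell\le\big(12\cdot81^{2L}/t\big)^\ell .$$

So there is $t_0=t_0(L)$ such that $\Pr\{X>t\}\le2(t_0/t)^{M/(2L)}$ for $t\ge t_0$. For $M\ge8L$, integration gives

$$\mathbb EX\le2t_0,\qquad \mathbb E\big[X^2\mathbf 1\{X>2t_0\}\big]\le16t_0^2\,2^{-M/(2L)}.$$

The eigenvalues of $D\Sigma/\sigma^2$ lie in $[1/X,X]$. Hence $D\varepsilon/\sigma^2\in[1/\mathbb EX,\mathbb EX]$, and $\Lambda\le X\,\mathbb EX\le2t_0X$. This proves (21) with $\Lambda_0=4t_0^2$.

Set $\mathcal G=\{\Lambda\le\Lambda_0\}$. Choose $M_0\ge\max\{4,\,4\Lambda_0^2+1\}$ large enough for (21) to hold. Note that $\mathbb E\Lambda^2\lesssim1$.

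### 2) Part (a)

Let $Q'$ be the projection onto the orthogonal complement of $\Sigma^{-1/2}\mu$. Then

$$\|Qe\|^2=\min_{t\in\mathbb C}\|\Sigma^{1/2}(g-t\Sigma^{-1/2}\mu)\|^2\ge(\varepsilon/\Lambda)\|Q'g\|^2. \tag{22}$$

For a unit vector $\phi$, put $\psi=\Sigma^{1/2}Q\phi$. We have $Q'\psi=\psi$ and $\|\psi\|^2\le\Lambda\varepsilon$. By (22),

$$\phi^HP_1\phi=\frac{|\psi^Hg|^2}{\|Qe\|^2}\le\frac\Lambda\varepsilon\,\frac{|\psi^HQ'g|^2}{\|Q'g\|^2}.$$

Given $\theta$, the direction of $Q'g$ is uniform in dimension $M-1$ and independent of $\|g\|$. Since $\|u\|^2\le\Lambda\|g\|^2/\varepsilon$, we obtain

$$\mathbb E[P_1|\theta]\preceq\frac{\Lambda^2}{M-1}I,\qquad \mathbb E\big[\|u\|^2P_1\,\big|\,\theta\big]\preceq\frac{M}{M-1}\,\frac{\Lambda^3}{\varepsilon}I. \tag{23}$$

The first bound is at most $\frac14I$ on $\mathcal G$.

Next, $s_2=-(Q-P_1)u$, so $A_2\le\|u\|^2$. Also $A_2P_2=A_2P_1+s_2s_2^H$. Therefore

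$$\phi^HA_2P_2\phi\le3\|u\|^2\,\phi^HP_1\phi+2|\phi^HQu|^2 .$$

Given $\theta$, the covariance of $u$ is $\Sigma^{-1}\preceq(\Lambda/\varepsilon)I$. With (23), this gives $\mathbb E[A_2P_2|\theta]\preceq(6\Lambda_0^3/\varepsilon)I$ on $\mathcal G$.

### 3) The variance of $\operatorname{tr}\Sigma$

Let $\Sigma_{(j)}$ be the error covariance formed from $H$ with column $j$ deleted. The block inversion formula gives

$$\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_{(j)}=(\Sigma^2)_{jj}/\Sigma_{jj}\in[\Sigma_{jj},\|\Sigma\|]\subseteq[0,1].$$

The Efron–Stein inequality [17] states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th of them. Apply it to $Z=\operatorname{tr}\Sigma$, once with $Z_j=\operatorname{tr}\Sigma_{(j)}$ and once with $Z_j=1+\operatorname{tr}\Sigma_{(j)}$. This gives

$$\operatorname{Var}(\operatorname{tr}\Sigma)\le M\min\{\varepsilon^2\,\mathbb E\Lambda^2,\ 1-\varepsilon\}\lesssim M\varepsilon^2(1-\varepsilon). \tag{24}$$

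### 4) Part (b)

We have $\mathbb E[\|s\|^2|H]\le\operatorname{tr}\Sigma^{-1}\le M\Lambda/\varepsilon$, so (21) gives $\mathbb E[\|s\|^2\mathbf 1_{\mathcal G^c}]\le1/\varepsilon$. The input $x$ is isotropic and independent of $s=H^Hn/\sigma^2$. Hence $\mathbb EA_0=N/\sigma^2\lesssim1/\varepsilon$ by (10).

For the remaining two bounds, write $s=s^\circ+w$, where

$$s^\circ=x-e/\varepsilon\in E_1,\qquad w=e/\varepsilon-u=\Delta\Sigma^{-1/2}g,\qquad \Delta=\Sigma/\varepsilon-I .$$

We have $\mathbb Ex^He=\mathbb E\|e\|^2=M\varepsilon$ and $\mathbb Ex^Hu=\mathbb Ee^Hu=M$. It follows that $\mathbb E\|s^\circ\|^2=M\rho$ and $\mathbb E(s^\circ)^Hw=0$. Since $s_0+s_1=s^\circ+P_{E_1}w$,

$$\mathbb EA_0+\mathbb EA_1=M\rho+\mathbb E\|P_{E_1}w\|^2. \tag{25}$$

We now show that the last term is $\lesssim1/\varepsilon$. Because $\mathbb E[\|w\|^2|H]=\operatorname{tr}(\Delta^2\Sigma^{-1})\le2M\Lambda/\varepsilon$, the event $\mathcal G^c$ contributes at most $2/\varepsilon$. On $\mathcal G$, write

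$$\|P_{E_1}w\|^2=\|P_{E_0}w\|^2+\frac{|g^HTg|^2}{\|Qe\|^2},\qquad T=\Sigma^{1/2}Q\Delta\Sigma^{-1/2}.$$

Given $\theta$, the first term has mean at most $\Lambda_0^3/\varepsilon$. For the second term, $\|T\|\le\Lambda_0^2$ and $|\operatorname{tr}T|\le|\operatorname{tr}\Delta|+\Lambda_0$. A polynomial of degree two in Gaussian variables has $L^4$ norm at most three times its $L^2$ norm [18]. Therefore

$$\big(\mathbb E[|g^HTg|^4\,|\,\theta]\big)^{1/2}\le9\big(|\operatorname{tr}T|^2+\|T\|_F^2\big)\lesssim(\operatorname{tr}\Delta)^2+M .$$

Also $\mathbb E[\|Q'g\|^{-4}|\theta]=1/((M-2)(M-3))$. By (22) and the Cauchy–Schwarz inequality, the second term has conditional mean $\lesssim\varepsilon^{-1}(1+(\operatorname{tr}\Delta)^2/M)$. By (24), $\mathbb E(\operatorname{tr}\Delta)^2\lesssim M$. Thus

$$\mathbb E\|P_{E_1}w\|^2\lesssim1/\varepsilon, \tag{26}$$

and (25) gives the required upper bound on $\mathbb EA_1-M\rho$.

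It remains to bound the variance. Given $H$, the vector $s^\circ$ is centered Gaussian with covariance $\Gamma=I+(1-2\varepsilon)\Sigma/\varepsilon^2$, and $\|\Gamma\|\le1+\Lambda/\varepsilon$. Hence $\operatorname{Var}(\|s^\circ\|^2\,|\,H)=\operatorname{tr}\Gamma^2\le\|\Gamma\|\operatorname{tr}\Gamma$. By (24), $\operatorname{Var}(\operatorname{tr}\Gamma)\lesssim M\rho/\varepsilon$. Two applications of $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ give

$$\mathbb E\big(\|s^\circ\|-\sqrt{M\rho}\big)^2\le2\,\mathbb E\|\Gamma\|+\frac{2\operatorname{Var}(\operatorname{tr}\Gamma)}{M\rho}\lesssim\frac1\varepsilon .$$

Finally, $\big|\sqrt{A_1}-\|s^\circ\|\big|\le\|P_{E_1}w\|+\sqrt{A_0}$. Together with (26) and the bound on $\mathbb EA_0$, this gives $\operatorname{Var}\sqrt{A_1}\lesssim1/\varepsilon$. Taking $\beta_0$ to be the largest of the constants above completes the proof. ∎
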